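\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}{Property}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Fault Tolerance for Batch Matrix Multiplication:\\
A Barrier for Sparse Codes at Generic Points,\\
and Optimal Rook Codes at Special Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master that spreads a computation over $m$ workers wants to finish even if some of them never answer. The \emph{recovery threshold} is the number of answers that always suffices. For multiplying a batch of $n$ pairs of matrices, \emph{Rook Codes} encode each matrix by a single monomial. Censor-Hillel, Machino and Soto proved that the product of the two encoding polynomials has $\omega(n)$ terms, concluded that the threshold is $\omega(n)$, and gave a Rook Code with threshold $ne^{O(\sqrt{\log n})}$.

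We extend their lower bound to every polynomial code with $O(n)$ monomials in total. It holds over any field and for any decoder, provided that the evaluation points are in general position and at least one failure is tolerated. The main tool is a removal lemma for vector-valued labels. We widen the class of codes, but do not improve the growth rate of the bound.

We then show that the assumption on the points cannot be dropped, even for Rook Codes. With special points in a suitable field of size $m^{O(n)}$, a Rook Code has threshold $2n-1$, which is optimal among linear codes. With special points in a suitable field of size $n^{O(1)}$, and at most $n\,\mathrm{polylog}(n)$ workers, we obtain threshold $n(\log n)^{1+\varepsilon}$.
\end{abstract}

\section{Introduction}

In the master-worker setting, one machine hands parts of a heavy task to $m$ others and assembles the result from their answers. Some workers may crash or be slow, so the parts are made redundant. The quality of this redundancy is measured as follows.

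\medskip\noindent\textbf{Definition of Recovery Threshold~\cite{YMA17}.}
The \emph{recovery threshold} of a scheme is the least $R$ such that the answers of any $R$ workers determine the output.
\medskip

We study batch matrix multiplication. The master holds pairs $(A_i,B_i)$, $i\in[n]$, of matrices over a field $\F$ and needs all the products $A_iB_i$. A scheme is required to work for matrices of all dimensions.

\medskip\noindent\textbf{\underline{Polynomial codes and Rook Codes.}}
A \emph{polynomial code} consists of polynomials $f_i,g_i\in\F[x]$ and distinct points $x_0,\dots,x_{m-1}\in\F$. Worker $w$ returns $\tilde A(x_w)\tilde B(x_w)$, where
\[
\tilde A(x)=\sum_{i\in[n]}A_if_i(x),\qquad \tilde B(x)=\sum_{j\in[n]}B_jg_j(x).
\]
Let $W=\spn\{f_ig_j: i,j\in[n]\}$, and view each worker as the functional on $W$ that evaluates at its point. A set of workers determines the output if and only if, for every $k$, their span contains a functional $h_k$ with
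\begin{equation}\label{eq:decoder}
h_k(f_ig_j)=\mathbf 1[i=j=k]\qquad\text{for all } i,j.
\end{equation}
Sufficiency is clear. For necessity, take row vectors $A_i$ and column vectors $B_j$ of length $n$. The array $(A_iB_j)_{i,j}$ is then arbitrary, and a linear function of it that is determined by other linear functions lies in their span. Thus every usable code has the following property.

\begin{property}[Decodability]\label{prop:dec}
For every $k$, we have $f_kg_k\notin\spn\{f_ig_j:(i,j)\neq(k,k)\}$.
\end{property}

A \emph{Rook Code}~\cite{SL20,SFSL22} is a polynomial code with Property~\ref{prop:dec} in which $f_i=x^{p_i}$ and $g_j=x^{q_j}$. The property then says that $p_i+q_j=p_k+q_k$ only for $i=j=k$. Also $\dim W=|P+Q|$, where $P$ and $Q$ are the two sets of exponents.

We say that the points are in \emph{general position} if any set of at most $\dim W$ workers is linearly independent on $W$. This fails only on a proper algebraic subset of the choices of points. For a Rook Code with $m>|P+Q|$ points in general position, the threshold is exactly $|P+Q|$.

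\medskip\noindent\textbf{\underline{How far does the barrier reach?}}
Censor-Hillel, Machino and Soto~\cite{CMS} identify the best threshold of Rook Codes with $\min|P+Q|$. They prove that this minimum is $\omega(n)$ and at most $ne^{O(\sqrt{\log n})}$. Lagrange codes~\cite{LCC} achieve $2n-1$, but use polynomials with up to $n$ monomials each.

The argument of~\cite{CMS} leaves two ways around its bound. With two or more monomials per matrix, unwanted products can cancel, and decodability is no longer a condition on exponents alone. With special points, distinct monomials can become linearly dependent.

\medskip\noindent\fbox{\parbox{0.97\textwidth}{\textbf{Question:} Can a linear recovery threshold be reached by allowing a few monomials per matrix? Can it be reached by choosing the evaluation points?}}

\subsection{Our Contribution}

We show that sparse polynomials do not reach a linear threshold at points in general position, and that special points do.

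\medskip\noindent\textbf{\underline{Lower Bound.}}
Our first result extends the barrier to all codes with a linear number of monomials.

\begin{theorem}[Lower Bound]\label{thm:LB}
For every $s$ and $K$ there is $n_0$ such that the following holds for all $n\ge n_0$, over every field. Suppose that the polynomials of a polynomial code have at most $sn$ monomials in total, that its points are in general position, and that it tolerates at least one failure. Then its recovery threshold exceeds $Kn$.
\end{theorem}

It follows from an algebraic statement whose case $s=1$ is the main theorem of~\cite{CMS}.

\begin{restatable}{theorem}{ThmSpan}\label{thm:span}
Fix $s$. If $f_i,g_i\in\F[x]$, $i\in[n]$, have at most $s$ monomials each and satisfy Property~\ref{prop:dec}, then $\dim W=\omega(n)$, uniformly over all fields $\F$.
\end{restatable}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:LB} given Theorem~\ref{thm:span}}]
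Let $R<m$ be the threshold. If $R<\dim W$, any $R+1$ workers are linearly independent. The nonzero functional $h_0$ of~\eqref{eq:decoder} would lie in the span of every $R$ of them, which is impossible. Hence $R\geq\dim W$. For at least $n/2$ indices $i$, both $f_i$ and $g_i$ have at most $2s$ monomials. Apply Theorem~\ref{thm:span} to these indices.
\end{proof}

\noindent\textbf{\underline{Upper Bound.}}
Our second result determines the best threshold of Rook Codes when the field and the points may be chosen.

\begin{restatable}[Upper Bound]{theorem}{ThmUB}\label{thm:UB}
Let $n\ge2$ and $m\ge 2n-1$, and let $\ell\ge m$ be a prime power. There is a Rook Code over $\F_{\ell^n}$, with suitable evaluation points, whose recovery threshold is $2n-1$. No polynomial code with $m$ workers has a smaller threshold.
\end{restatable}

The sumset theorem of~\cite{CMS} is correct and is not affected. However, its interpretation as a bound on the threshold of \emph{every} Rook Code needs an assumption such as general position. The field in Theorem~\ref{thm:UB} is large, but much smaller fields already improve on the upper bound of~\cite{CMS}.

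\begin{restatable}[Smaller Fields]{theorem}{ThmSmall}\label{thm:small}
With suitable evaluation points, the following Rook Codes exist.
\begin{enumerate}
\item[(a)] Let $\kappa$ be a prime and $1\le c<\kappa$, with $\binom{\kappa}{c}\ge n$. For $m\ge4c(n+\kappa)$ and any prime power $\ell\ge m$, there is one over $\F_{\ell^\kappa}$ with threshold at most $4c(n+\kappa)$.
\item[(b)] Fix $0<\varepsilon\le1$ and $C\geq2$. For large $n$ and $n(\log n)^{1+\varepsilon}\le m\le n(\log n)^C$, there is one with threshold at most $n(\log n)^{1+\varepsilon}$ whose field size and exponents are $n^{O(1)}$. The implied constant depends on $\varepsilon$ and $C$.
\end{enumerate}
\end{restatable}

For fixed $c$, part (a) gives threshold $O(n)$ with field elements of $O(n^{1/c}\log m)$ bits. For $c=\lfloor\kappa/2\rfloor$, it gives threshold $O(n\log n)$ with elements of $O(\log n\log m)$ bits.

\subsection{Related Work}

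Rook Codes were introduced in~\cite{SL20,SFSL22}. Lagrange codes~\cite{LCC} and Cross Subspace Alignment codes~\cite{JJ21} have threshold $2n-1$, and the converse for linear codes is due to Yu, Maddah-Ali and Avestimehr~\cite{YMA20}. The lower bound of~\cite{CMS} rests on the triangle removal lemma~\cite{RS78}, and Fox's bound for that lemma~\cite{Fox11} makes it quantitative. We do not improve the rate for $s=1$, and we give no explicit rate for larger $s$.

The closest work on the constructive side is by Matthews and Soto~\cite{MS24}. They generalize Rook Codes to function fields, encoding with products of several functions and reading each $A_kB_k$ at its own place. We decode in the same way. The difference is that our functions are Frobenius conjugates of one function, so the code remains a Rook Code in the original, univariate sense. Roots of unity have been used as special points to cancel unwanted terms in related problems~\cite{KT23,TYWH23}.

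We borrow several standard ideas. The graph in Lemma~\ref{lem:scalar} is the usual one for arithmetic removal~\cite{KSV09}. The random marking in Section~\ref{sec:LB} is modeled on the bound of Katz and Trevisan for locally decodable codes~\cite{KT00}, and the last step there is the slice rank argument of~\cite{Tao16}. The points in Theorem~\ref{thm:UB} are those of the Bose--Chowla construction~\cite{BC62}, and the exponents in Theorem~\ref{thm:small} come from Behrend's spheres~\cite{Beh46}.

\subsection{Roadmap}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:LB} proves Theorem~\ref{thm:span}, and Section~\ref{sec:UB} proves Theorems~\ref{thm:UB} and~\ref{thm:small}. Section~\ref{sec:eff} bounds the encoding cost, and Section~\ref{sec:disc} lists open questions.

\section{Notation}\label{sec:notation}

We write $[n]=\{0,\dots,n-1\}$. For finite subsets $P,Q$ of an abelian group, $P\pm Q=\{p\pm q:p\in P,q\in Q\}$. The \emph{energy} $E(P,Q)$ is the number of solutions of $p+q=p'+q'$ with $p,p'\in P$ and $q,q'\in Q$.

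A \emph{matching} is a set $M\subseteq P\times Q$ whose pairs have distinct first coordinates, distinct second coordinates and distinct sums. We denote the sets of these by $P_M$, $Q_M$ and $Z_M$.

In Section~\ref{sec:LB} we argue along sequences of instances with $n\to\infty$, and pass to subsequences freely. So any bounded nonnegative quantity may be assumed to be either $o(1)$ or $\Omega(1)$. To \emph{thin} a set of size $\Theta(n)$ is to replace it by a subset of size $\Omega(n)$. We thin only a bounded number of times.

\section{An $\omega(n)$ Lower Bound for Sparse Polynomial Codes}\label{sec:LB}

This section is devoted to the following theorem.

\ThmSpan*

We use the following standard results, all of which can be found in~\cite{TV06}.

\begin{theorem}\label{thm:tools}
Let $P,Q,S$ be finite subsets of an abelian group, with $|P|,|Q|=\Theta(n)$.
\begin{enumerate}
\item (Ruzsa) $|S|\,|P+Q|\le|P-S|\,|S+Q|$.
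\item (Pl\"unnecke--Ruzsa) If $|P+Q|=O(n)$, then every fixed sum of copies of $\pm P$ and $\pm Q$ has size $O(n)$.
\item (Cauchy--Schwarz) $E(P,Q)^2\le E(P,P)E(Q,Q)$.
\item (Balog--Szemer\'edi--Gowers) If $E(P,P)=\Omega(n^3)$, then $P$ can be thinned so that $|P+P|=O(n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Triangle Removal Lemma~\cite{RS78}]\label{thm:removal}
A graph with $O(n)$ vertices and $\Omega(n^2)$ edge-disjoint triangles has $\Omega(n^3)$ triangles.
\end{theorem}

In the next two lemmas, $P$ and $Q$ are subsets of an abelian group with $|P|,|Q|=\Theta(n)$ and $|P+Q|=O(n)$.

\begin{lemma}\label{lem:scalar}
If $M$ is a matching of size $\Omega(n)$, then $\Omega(n^2)$ pairs in $P_M\times Q_M$ have their sum in $Z_M$.
\end{lemma}

\begin{proof}
Take a tripartite graph with parts $P$, $P+P$ and $P+P+Q$, all of size $O(n)$. Join the first part to the second by differences in $P_M$, the second to the third by differences in $Q_M$, and the first to the third by differences in $Z_M$. The triangles $(v,v+p,v+p+q)$ with $v\in P$ and $(p,q)\in M$ are edge-disjoint, so there are $\Omega(n^3)$ triangles. Each is determined by its first vertex and a pair in $P_M\times Q_M$ with sum in $Z_M$.
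\end{proof}

We need a version in which the elements carry vectors. The field may be infinite, so we cannot just split the elements by their labels.

\begin{lemma}[Linear Removal Lemma]\label{lem:linear}
Fix $s$. Let $F:P\to\F^s$ and $G:Q\to\F^s$, and let $N_z\subseteq\F^s\otimes\F^s$ be a subspace for each $z\in P+Q$. Call $(p,q)$ \emph{bad} if $F(p)\otimes G(q)\notin N_{p+q}$. If there are $o(n^2)$ bad pairs, then there are sets $P_0,Q_0,Z_0$ of size $o(n)$ such that every bad pair has $p\in P_0$, $q\in Q_0$ or $p+q\in Z_0$.
\end{lemma}

\begin{proof}
The sets $P_M,Q_M,Z_M$ of a largest matching $M$ of bad pairs meet every bad pair. So suppose for contradiction that $|M|=\Omega(n)$. After thinning $M$, we have the following situation:
\begin{quote}
all $N_z$ with $z\in Z_M$ have the same dimension $d$, all pairs of $M$ are bad, and only $o(n^2)$ pairs with sum in $Z_M$ are bad.
\end{quote}
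Among all subsequences, thinnings of $M$ and replacements of the $N_z$ that give this situation, choose one with the least $d$.

Suppose that $d>0$. For $z\in Z_M$, let $\tau(z)$ be the minimum, over hyperplanes $N'$ of $N_z$, of the number of pairs with sum $z$ whose tensor lies in $N_z\setminus N'$. If the median of $\tau$ were $o(n)$, we could keep half of $M$ and replace each $N_z$ by a minimizing hyperplane. This adds only $o(n^2)$ bad pairs and lowers $d$, which is impossible. So, after thinning, $\tau(z)\ge cn$ for all $z\in Z_M$ and some constant $c>0$.

Extend $F$ and $G$ by zero. Let $t_0=0$, choose $t_1,\dots,t_d$ independently and uniformly from $P-P$, and put
\[
\Phi_l(p,q)=F(p+t_l)\otimes G(q-t_l),\qquad 0\le l\le d.
\]
Fix $(p,q)\in M$ with sum $z$. Every pair with sum $z$ has the form $(p+t,q-t)$ with $t\in P-P$. So if $\Phi_1,\dots,\Phi_{l-1}$ lie in $N_z$, where $l\le d$, then $\Phi_l$ lies in $N_z$ and outside their span with probability at least $cn/|P-P|=\Omega(1)$. Hence $\Phi_1,\dots,\Phi_d$ form a basis of $N_z$ with probability $\Omega(1)$. In that case $\Phi_0,\dots,\Phi_d$ are linearly independent, since $(p,q)$ is bad.

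For any $d\geq0$ we can therefore fix the $t_l$ and thin $M$ so that one fixed $(d+1)\times(d+1)$ minor $\Delta(p,q)$ of the vectors $\Phi_0,\dots,\Phi_d$ is nonzero on all of $M$. On the other hand, if $p+q\in Z_M$ and none of the $d+1$ shifted pairs is bad, then all $\Phi_l$ lie in $N_{p+q}$. Thus
\begin{equation}\label{eq:vanish}
\Delta(p,q)=0\quad\text{for all but $o(n^2)$ pairs with }p+q\in Z_M .
\end{equation}

Expanding the determinant gives $\Delta(p,q)=\langle u(p),u'(q)\rangle$ for vectors $u(p),u'(q)\in\F^{(d+1)!}$. Let $U$ and $U'$ be the spans of $u(P_M)$ and $u'(Q_M)$. Thin $M$ so as to minimize $\dim U+\dim U'$, again over all subsequences. Then every proper subspace of $U$ contains $u(p)$ for only $o(n)$ elements $p\in P_M$, and likewise for $U'$.

The bilinear form is not zero on $U\times U'$. So $\langle u(p),\cdot\rangle$ is nonzero on $U'$ for all but $o(n)$ elements $p\in P_M$. For each such $p$, we have $\Delta(p,q)\neq0$ for all but $o(n)$ elements $q\in Q_M$. By~\eqref{eq:vanish}, only $o(n^2)$ pairs in $P_M\times Q_M$ have their sum in $Z_M$. This contradicts Lemma~\ref{lem:scalar}.
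\end{proof}

\noindent\textbf{Overview:}
The product $f_ig_j$ is a sum of at most $s^2$ terms, and for $i\neq j$ the decoder sends this sum to zero. We group the terms into classes whose exponents almost determine one another. A random marking shows that each class vanishes separately on almost all pairs $(i,j)$, modulo a subspace of dimension $o(n)$. Lemma~\ref{lem:linear} turns ``almost all pairs'' into ``all pairs'', including the diagonal ones. The terms outside the classes involve too few exponents to carry $n$ products.

\begin{proof}[Proof of Theorem~\ref{thm:span}]
Suppose that there is a sequence of examples with $\dim W=O(n)$. Thinning the index set $I$ preserves all hypotheses. We may thus assume that all $f_i$ have the same number of monomials, and likewise all $g_j$. Write
\[
f_i=\sum_a\alpha_a(i)x^{p_a(i)},\qquad g_j=\sum_b\beta_b(j)x^{q_b(j)},
\]
with nonzero coefficients and distinct exponents in each polynomial. The space $W$ has a basis consisting of products $f_ig_j$. So the set $\mathcal R$ of exponents that occur in $W$ has size $O(n)$.

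\medskip\noindent\textbf{Step 1: Grouping the terms.}
We thin $I$ until the following statements hold, together with their analogues for the $q_b$.
\begin{enumerate}
\item[(A)] Each $p_a$ is either injective or takes $o(n)$ values.
\item[(B)] Each $p_a-p_{a'}$ is either constant or takes every value $o(n)$ times.
\item[(C)] If $p_a$ is injective, then each set $P_{aa'}=\{(p_a(i),p_{a'}(i)):i\in I\}\subseteq\Z^2$ has either $|P_{aa'}+P_{aa'}|=O(n)$ or $E(P_{aa'},P_{aa'})=o(n^3)$.
\end{enumerate}
The first two are immediate to arrange, and the third uses Theorem~\ref{thm:tools}(4). Every alternative survives further thinning.

A \emph{term} is a pair $\pi=(a,b)$, and its exponent is $r_\pi(i,j)=p_a(i)+q_b(j)$. The term is \emph{wide} if $p_a$ and $q_b$ are both injective. Let $\pi$ be wide, let $\pi'=(a',b')$ be any term, and put $P=P_{aa'}$ and $Q=Q_{bb'}$. The pair $(r_\pi,r_{\pi'})$ ranges over $P+Q$. We say that $\pi'$ is \emph{linked} to $\pi$ if $E(P,Q)=\Omega(n^3)$. Otherwise $E(P,Q)=o(n^3)$.

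We claim that $\pi'$ is linked to $\pi$ exactly when $|P+Q|=O(n)$. A small sumset gives large energy by Cauchy--Schwarz. Conversely, suppose that the energy is large. By Theorem~\ref{thm:tools}(3) and (C), both $P+P$ and $Q+Q$ have size $O(n)$. Also, some set $S=P\cap(z-Q)$ has size $\Omega(n)$. Then $|S||P+Q|\le|P-P||Q-Q|=O(n^2)$, which proves the claim.

We record three facts.

\smallskip\emph{(i) A wide term $\pi=(a,b)$ is linked to itself.}
Write $a\equiv a'$ if $p_a-p_{a'}$ is constant, and define $b\equiv b'$ in the same way. By (B), for all but $o(n^2)$ pairs $(i,j)$, two terms have equal exponents only if both of their indices are equivalent. For such a pair, multiply the part of $f_i$ indexed by the class of $a$ with the part of $g_j$ indexed by the class of $b$. The result is a nonzero polynomial whose monomials are not cancelled by other terms. So $r_\pi(i,j)$ lies in one of at most $s^2$ fixed translates of $\mathcal R$. Cauchy--Schwarz now gives energy $\Omega(n^3)$.

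\smallskip\emph{(ii) If $\pi'$ is linked to $\pi$, then each value of $r_\pi$ occurs with $O(1)$ values of $r_{\pi'}$.}
Let $S\subseteq P+Q$ consist of points with the same first coordinate. The first coordinates in $P$ are distinct, so $|S||P|=|S+P|\le|P+Q+P|=O(n)$.

\smallskip\emph{(iii) If $\pi'$ is linked to $\pi$ and is not wide, then $r_{\pi'}$ takes $o(n)$ values.}
By symmetry, assume that $p_{a'}$ takes $o(n)$ values. Then $P$ has a subset $S$ of size $\omega(1)$ with constant second coordinate. Distinct values of $r_{\pi'}$ give disjoint translates of $S$ inside $P+Q+P$, which has size $O(n)$.

\smallskip
By (i), (ii) and the claim, being linked is an equivalence relation on wide terms. Moreover, for each class $\mathcal C$, the vector $z(i,j)=(r_\pi(i,j))_{\pi\in\mathcal C}$ takes $O(n)$ values.

By Property~\ref{prop:dec}, there is a linear map $h:\F[x]\to\F^I$ with $h(f_ig_j)=\mathbf 1[i=j]\,e_i$ for $i,j\in I$, where the $e_i$ form the standard basis. Put $v(r)=h(x^r)$. We may take $v(r)=0$ for $r\notin\mathcal R$. With $T_{(a,b)}(i,j)=\alpha_a(i)\beta_b(j)\,v(r_{(a,b)}(i,j))$, we have
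\begin{equation}\label{eq:sum}
\sum_\pi T_\pi(i,j)=\mathbf 1[i=j]\,e_i .
\end{equation}

\medskip\noindent\textbf{Step 2: Separating the classes.}
Fix a class $\mathcal C$ and a term $\pi\in\mathcal C$, and let $T_{\mathcal C}$ be the sum of $T_{\pi'}$ over $\pi'\in\mathcal C$. We show that some subspace $V_{\mathcal C}$ of dimension $o(n)$ contains $T_{\mathcal C}(i,j)$ for all but $o(n^2)$ pairs.

Call a term \emph{free} if it is not linked to $\pi$. Fix $0<\gamma<1$ and mark each exponent independently with probability $\gamma$. Let $V$ be spanned by the vectors $v(r)$ for which $r$ is marked, or is a value of a non-wide term linked to $\pi$. By (iii), the expected dimension of $V$ is at most $\gamma|\mathcal R|+o(n)$. By~\eqref{eq:sum}, if $i\neq j$ and the exponents of all free terms at $(i,j)$ are marked, then $T_{\mathcal C}(i,j)\in V$.

Fix an integer $L$. Choose $y_1\in I^2$ uniformly, and then choose $y_2,\dots,y_L$ independently and uniformly among the pairs with the same value of $z$. Each $y_l$ is uniform in $I^2$. We claim that with probability $1-o(1)$, no $y_l$ is diagonal, and the free exponents of different $y_l$ form disjoint sets.

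The first part is clear. For the second, fix $\delta>0$. The values of $z$ taken by fewer than $\delta n$ pairs have total probability $O(\delta)$. For a free term $\pi'$, the probability that $z$ has another value and $r_{\pi'}(y_1)=r_{\pi'}(y_2)$ is at most $o(n^3)/(\delta n|I|^2)=o(1)$. As $\delta$ is arbitrary, such a collision has probability $o(1)$. Given $z$, the probability of $r_{\pi'}(y_1)=r_{\pi''}(y_2)$ is at most the average of the collision probabilities for $\pi'$ and for $\pi''$. This proves the claim.

Condition on such a choice of $y_1,\dots,y_L$. Let $J$ be the set of $l$ for which all free exponents of $y_l$ are marked. The events $l\in J$ are independent, and each has probability at least $\gamma^{s^2}$. Call $l$ \emph{uncovered} if
\[
T_{\mathcal C}(y_l)\notin\spn\{T_{\mathcal C}(y_{l'}):l'\in J\setminus\{l\}\}.
\]
The $y_l$ share the value of $z$, so all the vectors $T_{\mathcal C}(y_l)$ lie in a space of dimension at most $s^2$. Hence at most $s^2$ members of $J$ are uncovered. Whether $l$ is uncovered is independent of whether $l\in J$. So the expected number of uncovered indices is at most $s^2\gamma^{-s^2}$.

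If $l$ is covered, then $T_{\mathcal C}(y_l)\in V$. Therefore the expected fraction of pairs with $T_{\mathcal C}(i,j)\notin V$ is at most $s^2\gamma^{-s^2}/L+o(1)$. Take $L$ large in terms of $\gamma$. By Markov's inequality, for large $n$ some marking has $\dim V=O(\gamma n)$ and $O(\gamma n^2)$ exceptional pairs, with constants independent of $\gamma$. Letting $\gamma\to0$ slowly gives $V_{\mathcal C}$.

\medskip\noindent\textbf{Step 3: Removing the exceptions.}
We have $z(i,j)=\mathbf p(i)+\mathbf q(j)$, where $\mathbf p(i)=(p_a(i))_{(a,b)\in\mathcal C}$ and $\mathbf q(j)=(q_b(j))_{(a,b)\in\mathcal C}$. Both maps are injective. Apply Lemma~\ref{lem:linear} to their images, with the labels $(\alpha_a(i))_a$ and $(\beta_b(j))_b$, padded with zeros, and with
\[
N_z=\Big\{(t_{ab}):\sum_{(a,b)\in\mathcal C}t_{ab}\,v(z_{(a,b)})\in V_{\mathcal C}\Big\}.
\]
The bad pairs are those with $T_{\mathcal C}(i,j)\notin V_{\mathcal C}$. Delete the $o(n)$ indices that correspond to $P_0$ and $Q_0$. For every coordinate $r$ of every element of $Z_0$, add $v(r)$ to $V_{\mathcal C}$. Now $T_{\mathcal C}(i,j)\in V_{\mathcal C}$ for \emph{all} remaining $i,j$.

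Do this for every class. Let $I'$ be the set of remaining indices, and let $V^*$ be the sum of the spaces $V_{\mathcal C}$. Then $|I'|=\Omega(n)$ and $\dim V^*=o(n)$.

\medskip\noindent\textbf{Step 4: The remaining terms.}
Let $\Lambda$ be the space of $\lambda\in\F^{I'}$ such that $\sum_i\lambda_i\alpha_a(i)x^{p_a(i)}=0$ for every non-injective $p_a$. Define $\Lambda'$ in the same way from the $q_b$. By (A), both have codimension $o(n)$.

For $\lambda\in\Lambda$ and $\mu\in\Lambda'$, we have $\sum_{i,j}\lambda_i\mu_jT_\pi(i,j)=0$ whenever $\pi$ is not wide. So~\eqref{eq:sum} and Step 3 give $\sum_k\lambda_k\mu_ke_k\in V^*$. By Gaussian elimination, some $\lambda\in\Lambda$ has at least $\dim\Lambda$ nonzero entries. Fixing it and letting $\mu$ vary shows that $\dim V^*\ge|I'|-o(n)$, a contradiction.
\end{proof}

\section{A $2n-1$ Upper Bound for Rook Codes}\label{sec:UB}

We now choose the points so that powers of very high degree behave like polynomials of low degree.

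\ThmUB*

\begin{proof}
Let $\theta$ generate $\F_{\ell^n}$ over $\F_\ell$. Its conjugates $\theta_j=\theta^{\ell^j}$, $j\in[n]$, are distinct. Choose distinct $a_0,\dots,a_{m-1}\in\F_\ell$, and set
\[
x_w=a_w-\theta,\qquad p_i=q_i=\sum_{j\in[n]\setminus\{i\}}\ell^j .
\]
The equation $p_i+q_j=p_k+q_k$ means $\ell^i+\ell^j=2\ell^k$. Since $\ell\ge3$, this forces $i=j=k$, so we have a Rook Code.

The map $x\mapsto x^\ell$ is additive and fixes $\F_\ell$, so $x_w^{\ell^j}=a_w-\theta_j$. Hence $x_w^{p_i}=L_i(a_w)$, where $L_i(t)=\prod_{j\neq i}(t-\theta_j)$. Worker $w$ therefore returns $H(a_w)$, where
\[
H(t)=\Big(\sum_iA_iL_i(t)\Big)\Big(\sum_jB_jL_j(t)\Big).
\]
This polynomial has degree at most $2n-2$, so any $2n-1$ answers determine it. Finally, $H(\theta_k)=L_k(\theta_k)^2A_kB_k$ and $L_k(\theta_k)\neq0$.

For optimality we use~\cite[Theorem 2]{YMA20}: a code with linear encoding and decoding, and $m\ge2n-1$ workers, that recovers $\sum_{k\in[n]}A_kB_k$ has threshold at least $2n-1$. By~\eqref{eq:decoder}, every polynomial code gives such a code, over its own field and every extension of it.
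\end{proof}

For this code $|P+Q|=n(n+1)/2$, so the sumset can overestimate the threshold by a factor of order $n$. To shrink the field, we use fewer conjugates and replace $t-\theta$ by a function of higher degree. The facts about function fields used below are in~\cite{Sti09}.

\begin{lemma}\label{lem:curve}
Let $\kappa$ be a prime with $\ell^\kappa>\binom m2$. Let $\mathcal U\subseteq\{0,\dots,b\}^\kappa$ be a set of $N\ge n$ non-constant vectors that is closed under cyclic shifts. Suppose that they all have coordinate sum $c$ and the same Euclidean norm. Let $\mathcal F$ be a function field with full constant field $\F_\ell$ and genus $\mathfrak g$, with at least $m+1$ rational places and at least $N/\kappa$ places of degree $\kappa$. Put $d=(b+1)N+2\mathfrak g+1$.

If $m\ge2cd+1$, then there is a Rook Code over $\K=\F_{\ell^\kappa}$ with threshold at most $2cd+1$, whose exponents have the form $p(u)=\sum_{j\in[\kappa]}u_j\ell^j$ with $u\in\mathcal U$.
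\end{lemma}

\begin{proof}
Let $\mathfrak p_\infty,\mathfrak p_0,\dots,\mathfrak p_{m-1}$ be distinct rational places of $\mathcal F$. We work in the constant field extension $\mathcal F\K$, which also has genus $\mathfrak g$. Let $\sigma$ be its automorphism that fixes $\mathcal F$ and acts on $\K$ by $x\mapsto x^\ell$. A place of $\mathcal F$ of degree $\kappa$ splits into $\kappa$ rational places, which $\sigma$ permutes cyclically.

Let $\sigma$ act on $\mathcal U$ by $(\sigma u)_j=u_{j-1}$, with indices modulo $\kappa$. All orbits have size $\kappa$, because $\kappa$ is prime. We can therefore choose distinct places $\mathfrak z_u$, $u\in\mathcal U$, above places of degree $\kappa$, such that $\mathfrak z_{\sigma u}=\sigma\mathfrak z_u$.

By Riemann--Roch, an element of $\mathcal L(d\mathfrak p_\infty)$ can be given any prescribed initial coefficients at other rational places, as long as there are at most $d-2\mathfrak g+1=(b+1)N+2$ of them in total. Prescribe $b+1$ coefficients of $y$ at each $\mathfrak z_u$ so that
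\[
\operatorname{ord}_{\mathfrak z_u}(y)=b-u_0 .
\]
The solutions $y$ form an affine space over $\K$, and any two values $y(\mathfrak p_w),y(\mathfrak p_{w'})$ can still be prescribed. So for a random solution these two values agree with probability $\ell^{-\kappa}$. Since $\ell^\kappa>\binom m2$, we can fix $y$ so that the points $x_w=y(\mathfrak p_w)$ are distinct.

Put $y_j=\sigma^jy$. The space $\mathcal L(d\mathfrak p_\infty)$ has a basis in $\mathcal F$, and the basis elements take values in $\F_\ell$ at $\mathfrak p_w$. Hence $y_j(\mathfrak p_w)=x_w^{\ell^j}$, and so
\[
x_w^{p(u)}=\phi_u(\mathfrak p_w),\qquad\text{where}\quad\phi_u=\prod_jy_j^{u_j}\in\mathcal L(cd\,\mathfrak p_\infty).
\]
Index the inputs by $n$ vectors $u\in\mathcal U$, and use the exponent $p(u)$ for both $A_u$ and $B_u$. Worker $w$ returns $H(\mathfrak p_w)$, where $H=(\sum_uA_u\phi_u)(\sum_uB_u\phi_u)$. The entries of $H$ lie in $\mathcal L(2cd\,\mathfrak p_\infty)$, so any $2cd+1$ answers determine $H$.

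It remains to extract the products. The order of $y_j$ at $\mathfrak z_u$ equals the order of $y$ at $\mathfrak z_{\sigma^{-j}u}$, which is $b-u_j$. Therefore
\[
\operatorname{ord}_{\mathfrak z_u}(\phi_{u'})=bc-\langle u,u'\rangle .
\]
All vectors in $\mathcal U$ have the same norm, so $u'=u$ is the unique minimizer. Thus $H/\phi_u^2$ takes the value $A_uB_u$ at $\mathfrak z_u$. Property~\ref{prop:dec} holds by~\eqref{eq:decoder}, because the output can be recovered.
\end{proof}

For part (b) of Theorem~\ref{thm:small} we need curves with many points over small fields.

\begin{theorem}[Modular curves~\cite{TVZ82,TV91}]\label{thm:modular}
For distinct primes $\rho$ and $\nu$, the reduction of $X_0(\nu)$ modulo $\rho$ has genus at most $(\nu+1)/12$ and at least $(\rho-1)(\nu+1)/12$ points over $\F_{\rho^2}$.
\end{theorem}

\ThmSmall*

\begin{proof}
(a) Take $\mathcal F=\F_\ell(t)$ and $b=1$. Let $\mathcal U$ be a union of shift orbits of vectors with exactly $c$ ones, with $n\le N<n+\kappa$. The field $\mathcal F$ has $\ell+1$ rational places and $(\ell^\kappa-\ell)/\kappa\ge(2^\kappa-2)/\kappa\ge N/\kappa$ places of degree $\kappa$. Also $\ell^\kappa\geq m^2$. Lemma~\ref{lem:curve} gives threshold at most $2c(2N+1)+1\le4c(n+\kappa)$.

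(b) Let $b=\lceil(\log n)^{\varepsilon/4}\rceil$, and let $\kappa$ be the least prime with $(b+1)^\kappa\ge n^2$. Then $\kappa=O(\log n/\log\log n)$. Split $\{0,\dots,b\}^\kappa$ according to the coordinate sum and the norm. There are at most $(\kappa b+1)(\kappa b^2+1)$ parts, so for large $n$ some part has more than $n$ vectors. It contains no constant vector, since a constant vector is alone in its part. Choose $\mathcal U$ inside it as a union of shift orbits, with $n\le N<n+\kappa$.

Choose a prime $\nu$ with $6n<\nu<12n$, and a prime $\rho$ with $5(\log n)^C\le\rho\le 20(\log n)^C$. Put $\ell=\rho^2$. Theorem~\ref{thm:modular} gives a function field over $\F_\ell$ with $\mathfrak g\le n$ and at least $m+1$ rational places. Since $\rho>b$, we have $\ell^\kappa\ge n^4>\binom m2$. By the Hasse--Weil bound, the number of places of degree $\kappa$ is at least
\[
\big(\ell^\kappa-2\mathfrak g\ell^{\kappa/2}-\ell-2\mathfrak g\sqrt\ell\big)/\kappa\ \ge\ N/\kappa .
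\]
As $c\le\kappa b$, we have $2cd+1=O(\kappa b^2n)$, which is at most $n(\log n)^{1+\varepsilon}$ for large $n$. So Lemma~\ref{lem:curve} applies and gives the stated threshold. The exponents are smaller than $\ell^\kappa$, and $\log\ell^\kappa=O(\kappa\log\log n)=O(\log n)$.
\end{proof}

\section{The Computational Efficiency of the New Codes}\label{sec:eff}

One motivation for Rook Codes in~\cite{CMS} is that a worker can encode its own share without divisions. Our codes keep this feature. Suppose that the $A_i$ are $\chi\times\zeta$ matrices and the $B_i$ are $\zeta\times\upsilon$ matrices.

\begin{lemma}
Given $x_w$ and the inputs, a worker can compute $\tilde A(x_w)$ and $\tilde B(x_w)$ with $(\chi+\upsilon)\zeta n+\delta$ multiplications in the field $\K$ of the code, and no divisions. Here $\delta=O(n\log\ell)$ for Theorem~\ref{thm:UB}, and $\delta=O(n\log|\K|)$ for Theorem~\ref{thm:small}.
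\end{lemma}

\begin{proof}
Once the powers $x_w^{p_i}$ are known, each input entry is multiplied once. For Theorem~\ref{thm:UB}, compute the $n$ conjugates of $x_w$ in turn, each with $O(\log\ell)$ multiplications. Prefix and suffix products then give all the powers with $O(n)$ more. For Theorem~\ref{thm:small}, every exponent is below $|\K|$, so repeated squaring suffices.
\end{proof}

These counts are in operations of $\K$. If the data lie in a smaller field, embedding them in $\K$ has an additional cost. We make no claim of a speedup over Lagrange codes. Indeed, at its evaluation points, the code of Theorem~\ref{thm:UB} is a rescaled Lagrange code.

\section{Discussion}\label{sec:disc}

At points in general position, the super-linear barrier of~\cite{CMS} applies to every polynomial code with $O(n)$ monomials. At special points in extension fields, a single monomial per matrix already gives the optimal threshold. Three questions remain.

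\textbf{The growth of the sumset.} The gap between the bounds from the removal lemma and those from Behrend-type constructions for $\min|P+Q|$ is not narrowed here.

\textbf{More monomials.} Theorem~\ref{thm:span} treats a bounded number of monomials per matrix, while Lagrange codes use $n$. Does a linear threshold in general position require $\Omega(n)$ monomials per matrix?

\textbf{Other fields.} Our constructions need a nontrivial Frobenius map. We do not know whether Rook Codes can have a linear threshold for large $m$ over prime fields, over $\mathbb C$, or over fields of size polynomial in $m$.

\end{document}
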